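# A Short Proof of Tight User-Level Privacy Accounting for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the tight user-level privacy guarantee of Charles et al. for DP-SGD with example-level sampling. Earlier proofs compare divergences between mixtures of Gaussians. We instead rearrange the distinguishing event, replacing its sections by half-lines one iteration at a time. The rearranged event does not depend on which of the user's examples were sampled, so the sampling can be averaged out at the end. The only inequality needed is the Neyman–Pearson bound for two Gaussians, which we also prove. The argument covers addition and removal of a user together, for every $\varepsilon$ and in every dimension.

## 1 Introduction

DP-SGD [1] is usually analyzed with a single example as the unit of privacy. When one person supplies up to $K$ examples, the guarantee should cover all of them at once, and generic group privacy bounds [12] can be very loose for this purpose. Charles et al. [2], following Ganesh [8], give the exact answer. In the worst case, detecting a user is as hard as distinguishing $T$ draws of scalar Gaussian noise from $T$ draws shifted by independent $\mathrm{Binom}(K,p)$ variables.

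Two features make this nontrivial. The user's gradients point in different directions, so each iterate is drawn from a high-dimensional Gaussian mixture. These directions also depend on earlier iterates. The proof in [2] handles the first with a dimension reduction lemma for mixtures [4], and the second with a composition theorem [13]. A further result of [13] passes between adding and removing the user.

**Setting.** We consider the algorithm called DP-SGD-ELS in [2], with Poisson sampling and with all iterates released. The loss need not be convex or Lipschitz.

**Contributions.** We reprove the accounting theorem of [2], including tightness, from one classical fact: a half-space gains the most mass under a Gaussian shift. We never write down the density of a mixture, and we invoke no composition, dimension reduction, monotonicity or reversal theorem. Section 3 explains the idea, Section 4 compares it with earlier arguments, and Appendix A contains the complete proof.

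## 2 The Algorithm and Its Privacy Guarantee

For $\alpha>0$ and distributions $\mu,\nu$, write

$$
H_\alpha(\mu,\nu)=\sup_E\{\mu(E)-\alpha\nu(E)\},\qquad
H^{\mathrm{sym}}_\alpha(\mu,\nu)=\max\{H_\alpha(\mu,\nu),H_\alpha(\nu,\mu)\}.
$$

A mechanism has $(\varepsilon,\delta)$ user-level DP if its output distributions on any two datasets that differ by the addition of one user have $H^{\mathrm{sym}}_{e^\varepsilon}\le\delta$.

**DP-SGD with example-level sampling.** The algorithm first retains at most $K$ examples from each user, independently across users, and pools them. In iteration $t=1,\dots,T$, each pooled example enters the batch $S^t$ independently with probability $p$, and

$$
\theta^t=\theta^{t-1}-\frac{\eta}{B}\Big(\sum_{z\in S^t}\mathrm{clip}\big(\nabla f(\theta^{t-1},z),C\big)+\mathcal N(0,C^2\sigma^2I_d)\Big).\tag{1}
$$

Here $\mathrm{clip}(\cdot,C)$ is projection onto the Euclidean ball of radius $C$. The initial point $\theta^0$ and the positive constants $\eta,B,C,\sigma$ are public.

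**The normalizer.** The pseudocode in [2] sets $B$ to the expected batch size, while the proof there uses the same scale for both datasets. We follow the proof, and the theorem requires this reading. If the two values of $B$ differed, then for $f=0$ the two runs would have different noise variances, and their divergence would tend to $1$ as $d\to\infty$.

**The accountant.** Define two distributions on $\mathbb R^T$:

$$
P=\mathcal N(0,\sigma^2)^{\otimes T},\qquad Q=\mathcal N(\mathrm{Binom}(K,p),\sigma^2)^{\otimes T}.
$$

**Theorem 1** ([2]; user-level version of Theorem 2). *For each $\varepsilon\ge0$, the smallest $\delta$ for which DP-SGD-ELS has $(\varepsilon,\delta)$ user-level DP for every loss is $H^{\mathrm{sym}}_{e^\varepsilon}(P,Q)$.*

## 3 Understanding the Bound with One Iteration

Take $T=1$, ignore the other users, and rescale. Without the user, we observe $\mathcal N(0,\sigma^2I_d)$. With the user, we observe $\mathcal N(v,\sigma^2I_d)$, where $\|v\|_2$ is at most the number $k$ of the user's examples in the batch.

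Given an event $F\subseteq\mathbb R^d$, let $J\subseteq\mathbb R$ be the right half-line with the same probability under centered noise. The Neyman–Pearson lemma gives

$$
\mathcal N(v,\sigma^2I_d)(F)\le\mathcal N(k,\sigma^2)(J).
$$

The key point is that **$J$ depends on neither $v$ nor $k$**. We can therefore average this inequality over the batch. It follows that $J$, used as a test of $P$ against $Q$, has the same false positive rate as $F$ and at least its power.

For $T$ iterations, we make this replacement in the last coordinate, then in the one before it, and so on. By the time we reach an iterate, all later iterates have been replaced by scalars independent of it. Adaptivity therefore needs no separate treatment.

## 4 Related Work

### 4.1 Comparison to Earlier Proofs

The binomial accountant was suggested by Choquette-Choo et al. [4], worked out by Ganesh [8], and applied to user-level DP in [2]. The proofs in [2, 8] bound one iteration using [4, Lemma 4.5] and then compose.

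The most direct earlier route we know uses the adaptive form of that lemma in place of composition, as [3] does for balls-in-bins batching. The work then lies in the proof of the lemma, which has four parts. The table lists them beside their counterparts here.

| Issue | Proof of [4, Lemma 4.5] | This paper |
|---|---|---|
| Shifts shorter than their bounds | Monotonicity for mixtures, by Neyman–Pearson and a coupling [4, Lemma 4.3] | Neyman–Pearson for two Gaussians (Lemma 1) |
| Shifts in different directions | An inequality for positive parts of sums of exponentials [4, Lemma 4.6] | No additional step |
| Adaptivity | Backward induction on the likelihood ratio of the mixture | Backward induction on one probability, with batches fixed |
| Addition versus removal | A reversal lemma from [13] | Take the complement of the event |

Thus we keep two ingredients that the earlier proof already needs, Neyman–Pearson and backward induction. We apply them to single Gaussians instead of mixtures, and the remaining lemmas become unnecessary.

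Schuchardt et al. [10] obtain tight group guarantees through couplings and an optimization over the means of two Gaussian mixtures. Their analysis is longer, but also allows insertions and deletions at the same time. For a single example, Chua et al. [5] simulate the vector mechanism explicitly from scalar observations. That construction uses the example's one gradient direction in each iteration, which a user with several examples need not have.

### 4.2 Sources of the Technique

**Gaussian symmetrization.** Replacing the sections of a set by half-lines of equal Gaussian measure is due to Ehrhard [7]. We borrow the operation, but need none of the geometric theorems about it.

**Hypothesis testing.** Lemma 1 is the classical optimality of the one-sided Gaussian test [9], which underlies Gaussian DP [6]. Dong, Roth and Su [6, Appendix C] also apply Neyman–Pearson to the slices of a test in their proof of composition. Working backward from the last iteration appears in [4]. What we add is the use of one rearranged event for all of the user's sampling outcomes at once. See Steinke [11] for background on composition and subsampling.

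## 5 Discussion

Poisson sampling matters in our proof only in two ways. It makes the user's participation independent of everyone else's, and it determines the law of the participation counts. Any other law for the counts, even one that is correlated across iterations, can be substituted in the averaging step. This recovers the bound that the adaptive lemma of [4] gives for such samplers.

**Limitations.** The guarantee is the one in [2], and our contribution is its proof. The argument uses the fact that one dataset contains the other. It does not address replacing a user or shuffling the data.

## A Tight Accounting by Rearranging Events

**Notation.** Write $\gamma_m=\mathcal N(m,\sigma^2I)$, in the dimension of $m$. With $\Phi$ the standard normal distribution function, let

$$
J(\beta)=\{y\in\mathbb R:\Phi(-y/\sigma)<\beta\},\qquad 0\le\beta\le1.
$$

This is the right half-line of $\gamma_0$-measure $\beta$, with $J(0)=\emptyset$ and $J(1)=\mathbb R$. All events and gradient maps are Borel. Repeated examples are treated as distinct.

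**Theorem 2** ([2]). *Let $\mathcal M_f(D)$ be the law of $(\theta^1,\dots,\theta^T)$ when (1) is run on the pooled dataset $D$. If $D'=D\sqcup A$ with $|A|\le K$, then for every $\varepsilon\in\mathbb R$,*

$$
H^{\mathrm{sym}}_{e^\varepsilon}\big(\mathcal M_f(D),\mathcal M_f(D')\big)\le H^{\mathrm{sym}}_{e^\varepsilon}(P,Q).
$$

*In every dimension, some choice of $f,D,A$ gives equality for all $\varepsilon$.*

The proof uses one lemma.

**Lemma 1** (Neyman–Pearson). *Let $F\subseteq\mathbb R^d$, let $\beta=\gamma_m(F)$, and suppose $\|v\|_2\le k$. Then*

$$
\gamma_{m+v}(F)\le\gamma_k(J(\beta)),
$$

*with equality if $k=0$.*

*Proof.* If $k=0$ or $\beta\in\{0,1\}$, both sides equal $\beta$. Otherwise, translate so that $m=0$. Write $J(\beta)=(a,\infty)$ and $v=ru$, with $\|u\|_2=1$ and $0\le r\le k$. The half-space $W=\{x:\langle u,x\rangle>a\}$ has $\gamma_0(W)=\beta=\gamma_0(F)$.

The density of $\gamma_v$ with respect to $\gamma_0$ is $\ell(\langle u,x\rangle)$, where $\ell(s)=e^{(2rs-r^2)/(2\sigma^2)}$ is nondecreasing. Hence, for all $x$,

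$$
\big(\mathbf 1_W(x)-\mathbf 1_F(x)\big)\big(\ell(\langle u,x\rangle)-\ell(a)\big)\ge0.
$$

Integrate against $\gamma_0$. The terms containing $\ell(a)$ cancel, leaving

$$
\gamma_v(F)\le\gamma_v(W)=\gamma_r((a,\infty))\le\gamma_k((a,\infty)).\qquad\blacksquare
$$

*Proof of Theorem 2.* Put $c=\eta C/B$ and $X_t=\theta^t/c$. This change of units leaves the divergences unchanged, and (1) becomes

$$
X_t=X_{t-1}+\sum_{z\in S^t}g(X_{t-1},z)+\mathcal N(0,\sigma^2I_d),
$$

where $X_0=x_0$ is fixed and $g(x,z)=-\mathrm{clip}(\nabla f(cx,z),C)/C$ has norm at most $1$.

**Tightness.** We use the example of [2, 8]. Take $|A|=K$, with $f(\theta,z)=-C\langle e_1,\theta\rangle$ on $A$ and $f=0$ on $D$. The first coordinates of the increments $X_t-X_{t-1}$ have joint law $P$ under $D$ and $Q$ under $D'$. Events depending only on these coordinates already attain the claimed bound.

**Rearranging an event.** For the upper bound, condition on the sets $S^t\cap D$ for all $t$. These have the same law in both runs, and are independent of the noise and of the sets $S^t\cap A$. Let $\mu,\mu'$ be the conditional laws of $X=(X_1,\dots,X_T)$ under $D,D'$, and set

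$$
m_t(x)=x+\sum_{z\in S^t\cap D}g(x,z).
$$

Given an event $E\subseteq(\mathbb R^d)^T$, put $E_T=E$ and define $E_t\subseteq(\mathbb R^d)^t\times\mathbb R^{T-t}$ backward by

$$
(x_{<t},y,y_{>t})\in E_{t-1}\iff y\in J(\beta),\quad\text{where}\quad
\beta=\gamma_{m_t(x_{t-1})}\big\{x:(x_{<t},x,y_{>t})\in E_t\big\}.
$$

By Fubini's theorem, $\beta$ is a Borel function of $(x_{<t},y_{>t})$, so each $E_t$ is Borel. The resulting set $E_0\subseteq\mathbb R^T$ is defined without reference to $A$.

**Comparing probabilities.** Now fix the sets $S^t\cap A$ as well, along with any numbers $k_t\ge|S^t\cap A|$. Write $k=(k_1,\dots,k_T)$, draw $Y\sim\gamma_k$ independently of $X$, and let

$$
h_t=\Pr\big[(X_{\le t},Y_{>t})\in E_t\big].
$$

Given $(X_{<t},Y_{>t})$, the law of $Y_t$ is $\gamma_{k_t}$. The law of $X_t$ is $\gamma_{m_t(X_{t-1})+v}$, where $v=\sum_{z\in S^t\cap A}g(X_{t-1},z)$ has norm at most $k_t$. Apply Lemma 1 to the section of $E_t$ at $(X_{<t},Y_{>t})$ and take expectations. This gives $h_t\le h_{t-1}$, with equality if $k_t=0$. Therefore

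$$
\Pr[X\in E]=h_T\le h_0=\gamma_k(E_0),\qquad\text{with equality if }k=0.\tag{2}
$$

**Averaging.** The run on $D$ is the case in which every $S^t\cap A$ is empty, and there we take $k=0$. For the run on $D'$, let $k_t$ be $|S^t\cap A|$ plus an independent $\mathrm{Binom}(K-|A|,p)$ variable. The $k_t$ are then i.i.d. $\mathrm{Binom}(K,p)$, so $\gamma_k$ averages to $Q$. Since $E_0$ is the same set throughout, (2) yields

$$
\mu(E)=P(E_0),\qquad\mu'(E)\le Q(E_0).
$$

With $\alpha=e^\varepsilon$, it follows that

$$
\begin{aligned}
\mu'(E)-\alpha\mu(E)&\le Q(E_0)-\alpha P(E_0)\le H_\alpha(Q,P),\\
\mu(E^c)-\alpha\mu'(E^c)&\le P(E_0^c)-\alpha Q(E_0^c)\le H_\alpha(P,Q).
\end{aligned}
$$

The rightmost terms do not depend on the sets $S^t\cap D$. Average over those sets and take the supremum over $E$ to finish the proof. $\blacksquare$

*Proof of Theorem 1.* Couple the two runs so that every common user retains the same examples. For each outcome of this selection, the pooled datasets are $D$ and $D\sqcup A$ with $|A|\le K$. Theorem 2 then gives both $(\varepsilon,\delta)$ inequalities for every event, with $\delta=H^{\mathrm{sym}}_{e^\varepsilon}(P,Q)$. These inequalities are linear in the probabilities, so they survive averaging over the selection. The tightness example, with $A$ as the added user's whole dataset, rules out every smaller $\delta$. $\blacksquare$
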